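# WEIGHT DECAY PROVABLY KEEPS SGD FROM STOPPING IN WEIGHT-SHARING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mini-batch SGD can come to rest only where all of its batches have the same gradient. Under weight decay, this is known to force the zero function when the first layer is fully-connected, but the known criterion says nothing about convolutional networks or vision transformers. We ask whether weight sharing, or a fixed choice of batches, gives SGD a way to stop. We prove that on generic data it does not, at any width and depth. With weight decay, two disjoint batches share no non-trivial stationary point. Three disjoint batches share no gradient that could balance weight decay, which extends the conclusion to AdamW and to weight decay tuned to the data. For generic real-valued labels, the results cover all standard architectures, including transformers. For fixed labels, including one-hot cross-entropy, they cover all semialgebraic networks on generic inputs. In this second case the obstruction is the transcendence of the logarithm, and one logarithmic activation is enough to make SGD converge exactly on an open set of datasets.

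## 1 INTRODUCTION

Without regularization, an overparameterized network can minimize all per-sample losses at once, and SGD with a constant learning rate may converge exactly (Ma et al., 2018). Anonymous (2022) observed that weight decay changes this picture, and called the resulting failure to converge "SGD noise". Their Prop. 1 states that at a convergence point, either the network is the zero function or the input patches of any two samples are linearly dependent.

This settles the matter when each input is a single patch. With weight sharing, however, the second alternative typically holds automatically. A padded $3\times3$ convolution cuts a CIFAR10 image into 1024 patches in $\mathbb R^{27}$. The argument also subtracts the gradients of two batches that differ in one sample. This step is unavailable under batch normalization, or when the data are split once into fixed batches. We therefore ask:

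*Can some network make different mini-batches agree on a gradient that balances weight decay?*

Counting equations does not answer this question. The weights may depend on the data and vastly outnumber them, and the equations are far from independent: all batches agree at any interpolating solution. Sec. 4 gives a model in which they also agree on a non-zero gradient, on an open set of datasets.

Our main contributions are:

- In Thms. 1-2, we show that on generic data, every gradient shared by three disjoint batches is orthogonal to the weights of the last (respectively, first) layer. Such a gradient cannot balance weight decay of any strength. For a prescribed weight decay, two batches suffice. There is no condition on the number of parameters, patches or samples.
- In Props. 1-2, we deduce that SGD, Adam and AdamW with weight decay can converge only to a constant function. For bias-free feedforward ReLU networks, the relative size of the expected SGD step is bounded below on the whole parameter space.
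- In Prop. 3, we show that with $K$ disjoint batches, the input scalings on which SGD can stop have codimension at least $K-1$. Sec. 4 shows that this bound and the number three are optimal, and that the restriction to semialgebraic networks in Thm. 2 cannot be dropped.

### 1.1 RELATED WORK

The closest result is Prop. 1 of Anonymous (2022); see also Xu et al. (2023). The later analysis of Galanti et al. (2025) uses a fixed partition into batches, but concerns only rank. Chen et al. (2023) study the attraction of SGD to invariant sets such as vanishing neurons. Dereich et al. (2024) prove non-convergence of Adam with non-vanishing learning rates for model problems such as stochastic quadratic minimization. Kong (2026) constructs a non-convergent mini-batch example with vanishing steps. Our task is different: we must show that the noise is present at every candidate limit of every network in a large class.

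Equal gradients for different batches also arise in data forging (Thudi et al., 2022). Dixit et al. (2025) show that forging data occupy a small volume *when the weights are held fixed*. Here the weights are chosen after the data, and there are uncountably many of them, so fixed-weight bounds do not suffice.

We model backpropagation by the conservative Jacobians of Bolte & Pauwels (2021). Combining definable selections with the envelope theorem is a standard route to Sard-type and genericity results (Bolte et al., 2007; Drusvyatskiy et al., 2016). The differential algebra in Lem. 2 follows Ax's proof of the functional Schanuel conjecture (Ax, 1971; Rosenlicht, 1976). What we add is the comparison across batches (Lem. 1) and the two contradictions that we draw from it.

## 2 PROBLEM SETUP

We consider samples $(x_i,y_i)_{i=1}^m$, weights $W\in\mathbb R^p$, and a family $\mathcal B$ of non-empty batches $S\subset[m]$. On a batch $S$ the network outputs $z_S(W)=(z_{S,i}(W))_{i\in S}$. These outputs may be coupled, as in batch normalization. The unregularized batch loss is
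$$L_S(W)=\Psi_S(z_S(W)),\qquad \Psi_S(z)=\tfrac1{|S|}\sum_{i\in S}\ell(z_i,y_i).$$

We call $\mathcal B$ *$n$-avoiding* if every set of at most $n$ samples is disjoint from some batch. Any family containing $n+1$ disjoint batches is $n$-avoiding. So is the family of all batches of size $B\le m-n$.

**Optimization.** Weight decay is the penalty $\langle W,\Lambda W\rangle$, where $\Lambda\ge0$ is diagonal. Some weights may be exempt, and the usual choice is $\Lambda=\lambda I$. SGD updates $W_{t+1}=W_t-\mu(g_t+2\Lambda W_t)$, where $\mu>0$ is constant and $g_t$ is the backpropagated gradient of the current batch loss.

**Notation.** "Definable" refers to a fixed o-minimal structure containing $\exp$ (van den Dries, 1998). One such structure contains ReLU, tanh, softmax, GELU and all semialgebraic maps (Speissegger, 1999). We write $\mathbb R_{\exp}$ for the structure generated by $\exp$. A set is *negligible* if its closure has Lebesgue measure zero. We use two standard facts.

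**(F1)** A definable set with empty interior is negligible.

**(F2)** Suppose that for each $u$ in an open set there is a $w$ such that $(u,w)$ lies in a given definable set. Then on some open box, $w$ can be chosen as a $C^2$ function of $u$. For sets definable in $\mathbb R_{\exp}$, it can be chosen real-analytic (van den Dries & Miller, 1994).

**Backpropagation.** A *conservative Jacobian* of a locally Lipschitz map $F$ is a locally bounded set-valued map $\mathcal J$, with closed graph and non-empty values, that obeys the chain rule. That is, along any absolutely continuous curve $\gamma$, for almost every $\tau$, we have $(F\circ\gamma)'=J\gamma'$ for all $J\in\mathcal J(\gamma(\tau))$. Backpropagation through locally Lipschitz definable (or semialgebraic) operations selects from a definable (or semialgebraic) conservative Jacobian (Bolte & Pauwels, 2021, Prop. 2 and Lems. 3, 5). Every network map below comes with such a Jacobian. A Lipschitz function whose derivative equals a continuous function almost everywhere is $C^1$, which gives:

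**(F3)** If $\xi(u)$ and $J(u)\in\mathcal J(\xi(u))$ are $C^1$ maps on a manifold, then $d(F\circ\xi)=J\,d\xi$.

### 2.1 ARCHITECTURES

We consider two settings. Each has a distinguished linear layer $W^\circ$, and $\theta$ denotes the remaining weights.

**Setting I (linear read-out, real-valued labels).** Here $W=(C,\theta)$, $W^\circ=C$, and
$$z_S=C\,h_S(\theta),$$
where the feature map $h_S$ is locally Lipschitz and definable. A bias is included through a constant feature. The inputs are fixed and arbitrary, and may be tokens. This covers convolutional networks and transformers, with any frozen parts. Up to a term depending only on $y$, the loss is $\ell(z,y)=\Phi(z)-\langle z,y\rangle$, in one of two cases:

- the square loss, with $\Phi(z)=\frac12\|z\|^2$ and $y\in\mathcal Y=\mathbb R^k$;
- cross-entropy with soft labels, with $\Phi(z)=\log\sum_je^{z_j}$ and $y$ in the open simplex $\mathcal Y$.

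The *data parameter* is $u=(y_1,\dots,y_m)\in\mathcal Y^m$.

**Setting II (linear first layer, fixed labels).** Here $W=(A,\theta)$, $W^\circ=A$, and
$$z_S=F_S\big(\theta,(s_i\,A*x_i)_{i\in S}\big).$$
The operation $*$ is any bilinear map, such as a convolution, and $F_S$ is locally Lipschitz and semialgebraic. This covers ReLU, biases, pooling, residual connections, products, and batch or layer normalization with $\epsilon>0$. In particular, it covers the networks in Prop. 1 of Anonymous (2022). The pairs $(x_i,y_i)$ are fixed and arbitrary. The *data parameter* is the vector of input scalings $u=(s_1,\dots,s_m)\in(0,\infty)^m$.

We require $\Psi_S$ to be *admissible*: it is definable in $\mathbb R_{\exp}$, and each of its partial derivatives is a rational function of $(e^{z_j})_j$ whose denominator has no positive zero. Cross-entropy with one-hot labels, the logistic loss and the exponential loss are admissible. Semialgebraic losses, such as the square and hinge losses, are covered by absorbing them into $F_S$ and taking $\Psi_S(z)=z$.

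In both settings, $G_S(W)$ denotes the set of gradients of $L_S$ obtained by the chain rule, using the conservative Jacobian of $h_S$ or $F_S$ and exact derivatives elsewhere. The map $G_S$ is locally bounded and has closed graph.

## 3 THEORETICAL RESULTS

We call $g$ a *common gradient* at $W$ if $g\in G_S(W)$ for all $S\in\mathcal B$. Let $g^\circ$ be its block for the distinguished layer, and define two sets of data parameters:
$$\mathcal E=\{u:\ \text{some } W \text{ has a common gradient } g \text{ with } \langle W^\circ,g^\circ\rangle\ne0\},$$
$$\mathcal E_\Lambda=\{u:\ \text{some } W \text{ has the common gradient } g=-2\Lambda W, \text{ and } \langle W^\circ,g^\circ\rangle\ne0\}.$$
Both are definable, and $\mathcal E_\Lambda\subset\mathcal E$ for every $\Lambda$. Outside $\mathcal E_\Lambda$, every decayed entry of $W^\circ$ vanishes at every common stationary point of the regularized batch losses. If $W^\circ$ is decayed (apart from a read-out bias), the network is then a constant function.

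Suppose that one of these sets has interior. By (F2), we can choose weights $W(u)$, a common gradient $g(u)$ and the Jacobians that produce it, all smoothly on a box. As $u$ varies, a batch loss changes for two reasons: the weights move, and the data of that batch move. The first contribution is the same for all batches. The following lemma (proved in Appendix A) exploits this. We write $u_S=(u_i)_{i\in S}$.

**Lemma 1.** *Let $W(u)$, $g(u)$ and $L_S(u)$ be $C^2$ on an open box, and put $\omega=\langle g,dW\rangle$. Suppose that for each $S\in\mathcal B$,*
$$dL_S=\omega+\alpha_S,\tag{1}$$
*where the 1-form $\alpha_S$ involves only the differentials $du_i$, $i\in S$. Assume that (a) $\mathcal B$ is 2-avoiding, or (b) $\mathcal B$ is 1-avoiding and $g=-2\Lambda W$. Then each $\alpha_S$ is closed, and its coefficients depend only on $u_S$. Moreover, a function that depends only on $u_S$, for every $S\in\mathcal B$, is constant.*

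### 3.1 REAL-VALUED LABELS

**Theorem 1.** *Consider Setting I. (a) If $\mathcal B$ is 2-avoiding, then $\mathcal E$ is negligible. (b) If $\mathcal B$ is 1-avoiding, then $\mathcal E_\Lambda$ is negligible for every $\Lambda$.*

*Proof.* Otherwise, (F1) and (F2) give $C^2$ selections on a box of labels, on which $\kappa:=\langle C,g^\circ\rangle$ is nowhere zero. We include the outputs $z_S$ among the selected quantities.

Let $T$ be the tangent space of $\mathcal Y$, and let $\zeta_S$ be the sample-wise orthogonal projection of $z_S$ onto $T$. For both losses, the residual satisfies
$$r_S:=\nabla\Phi(z_S)-y_S=\nabla\Phi(\zeta_S)-y_S\in T^S.$$
By (F3), equation 1 holds with
$$\omega=\tfrac1{|S|}\langle r_S,d\zeta_S\rangle,\qquad \alpha_S=-\tfrac1{|S|}\langle\zeta_S,dy_S\rangle .$$
By Lem. 1, $\zeta_S$ depends only on $y_S$, and its Jacobian $M_S=\partial\zeta_S/\partial y_S$ is symmetric. Hence $\omega=\frac1{|S|}\langle M_Sr_S,dy_S\rangle$ contains no $dy_j$ with $j\notin S$. Every $j$ is missed by some batch, so $\omega=0$. Therefore,
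$$M_Sr_S=0.\tag{2}$$

Since $g^\circ=\frac1{|S|}r_Sh_S^\top$, we have $\kappa=\frac1{|S|}\langle r_S,\zeta_S\rangle$. This depends only on $y_S$ for every $S$, so $\kappa$ is constant. Now move the labels $y_S$ with velocity $r_S$. Equation 2 gives $\dot\zeta_S=0$, and hence $\dot r_S=-r_S$. Thus $0=\dot\kappa=-\kappa$, a contradiction. □

### 3.2 FIXED LABELS

When the labels are fixed, we vary the scale of the inputs. Agreement between batches will force a critical value to be an exact logarithm of that scale. The next lemma (proved in Appendix A) shows that this cannot happen, even though cross-entropy is itself built from logarithms.

**Lemma 2.** *Let $F(\xi,\tau)$, $\tau>0$, be a locally Lipschitz semialgebraic map with a semialgebraic conservative Jacobian $\mathcal J$, and let $\Psi$ be admissible. Let $\xi(\tau)$ and $(J^\xi(\tau),J^\tau(\tau))\in\mathcal J(\xi(\tau),\tau)$ be analytic on an open interval, and put $z(\tau)=F(\xi(\tau),\tau)$. If*
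$$(J^\xi)^\top\nabla\Psi(z)=0\qquad\text{and}\qquad\Psi(z(\tau))=\kappa\log\tau+\mathrm{const}$$
*on this interval, then $\kappa=0$.*

**Theorem 2.** *Consider Setting II. (a) If $\mathcal B$ is 2-avoiding, then $\mathcal E$ is negligible. (b) If $\mathcal B$ is 1-avoiding, then $\mathcal E_\Lambda$ is negligible for every $\Lambda$.*

*Proof.* Otherwise, we obtain analytic selections on a box of scalings, on which $\kappa:=\langle A,g^\circ\rangle$ is nowhere zero. Let $\Delta_{S,i}$ be the backpropagated gradient of $L_S$ with respect to the pre-activation $s_iA*x_i$, and put $a_{S,i}=\langle\Delta_{S,i},s_iA*x_i\rangle$. By (F3) and bilinearity, equation 1 holds with
$$\alpha_S=\sum_{i\in S}a_{S,i}\frac{ds_i}{s_i},\qquad\text{and}\qquad\sum_{i\in S}a_{S,i}=\kappa.\tag{3}$$
By Lem. 1, $\kappa$ is constant, and $\alpha_S=dV_S$ for a function $V_S$ that depends only on $s_S$. Fix a batch $S$ and a point $s$ of the box. Equation 3 gives, for $\tau$ near 1,
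$$V_S(\tau s)-V_S(s)=\kappa\log\tau.\tag{4}$$
It remains to exhibit the left-hand side as a critical value.

*Case (b).* By equation 1, $L_S+\langle W,\Lambda W\rangle=V_S+\mathrm{const}$. The point $W(\tau s)$ is stationary for this regularized loss at scaling $\tau s$. Append $\langle W,\Lambda W\rangle$ to $z_S$ as an extra coordinate, on which the loss depends linearly. Lem. 2 then gives $\kappa=0$.

*Case (a).* For each $j$, choose a batch $S_j$ that misses $j$, and put $\Gamma_j=L_S-L_{S_j}$. By equation 1, $\Gamma_j=V_S-V_{S_j}+\mathrm{const}$ along the selection, and $V_{S_j}$ does not depend on $s_j$. Let
$$s^{(j)}=(\tau s_1,\dots,\tau s_j,s_{j+1},\dots,s_m),\qquad 0\le j\le m.$$
Telescoping equation 4 gives
$$\kappa\log\tau=\sum_{j=1}^m\Big[\Gamma_j\big(W(s^{(j)});s^{(j)}\big)-\Gamma_j\big(W(s^{(j-1)});s^{(j-1)}\big)\Big].$$
Give each of the $2m$ terms its own copy of the weights, and let $\xi$ be the list of these copies. The sum then has the form $\Psi(F(\xi,\tau))$. Here $F$ stacks the network outputs, its conservative Jacobian stacks theirs, and $\Psi$ is a signed sum of admissible functions, hence admissible. At the selected weights, the gradient in each copy is $\pm(g-g)=0$. Lem. 2 again gives $\kappa=0$.

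In both cases we have reached a contradiction. □

Both theorems apply with probability one whenever the data parameter has a density. Thm. 2 also applies when the inputs have a joint density. Indeed, the exceptional inputs form a definable set, and this set has no interior because almost every rescaling leaves it.

### 3.3 THE INEVITABILITY OF SGD NOISE

We now turn to training. The three propositions below are proved in Appendix A. Adam and AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) are run with a constant learning rate, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.

**Proposition 1.** *In either setting, and from any initialization, the following hold.*

*(i) Let $u\notin\mathcal E_\Lambda$. Run SGD, momentum SGD or Adam on the regularized batch losses, in any order that uses every batch infinitely often. If the weights converge, then all decayed entries of $W^\circ$ converge to zero.*

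*(ii) Let $u\notin\mathcal E$. Run AdamW with any $\Lambda$ and with $1-\beta_2<(1-\beta_1)^2$, drawing batches independently and uniformly from $\mathcal B$. Then the same implication holds almost surely.*

The condition in (ii) is satisfied by the default values $(\beta_1,\beta_2)=(0.9,0.999)$. Since $\mathcal E$ does not depend on $\Lambda$, tuning the weight decay to the data cannot help once there are three disjoint batches.

Anonymous (2022) also introduced the near-convergence regime, in which batch gradients are small relative to the weights. The next result shows that this ratio cannot be arbitrarily small.

**Proposition 2.** *In Setting II, consider a bias-free feedforward ReLU network with at least three trainable layers (convolutional or fully-connected), possibly with pooling. Let $\ell\ge0$ be convex and differentiable, let $\Lambda=\lambda I$ with $\lambda>0$, and let $u\notin\mathcal E_\Lambda$. Then there is $c>0$ such that*
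$$\max_{S\in\mathcal B}\ \min_{g\in G_S(W)}\|g+2\lambda W\|\ \ge\ c\,\|W\|\qquad\text{for all }W.$$

With uniformly drawn batches, every SGD step therefore has expected length at least $\mu c\|W_t\|/|\mathcal B|$. The constant depends on the data and the architecture, and we do not estimate it. We can, however, say how exceptional the exceptional data are.

**Proposition 3.** *In Setting II, if $\mathcal B$ contains $K$ pairwise disjoint batches, then $\dim\mathcal E_\Lambda\le m-K+1$.*

For single-sample batches, $\mathcal E_\Lambda$ is thus at most one-dimensional, however large the network is.

## 4 EXAMPLES

The following examples mark the limits of the results. Throughout, $\Lambda=\lambda I$.

**Exact convergence does occur, and Prop. 3 is sharp.** Consider a $1\times1$ convolution with a single weight $a$, followed by ReLU and a fixed read-out. The read-out $\rho$ is the mean over the left half of the image minus the mean over the right half. For positive images and $a>0$, the output is $a\rho(x)$. Take labels $y_i=\rho(x_i)=\pm1$, the square loss, and a partition into $K$ batches of size $B$. The positive stationary point of batch $S$ is
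$$a_S(s)=\frac{\sum_{i\in S}s_i}{\sum_{i\in S}s_i^2+2\lambda B}.$$
At $s=(1,\dots,1)$ these points coincide. For small $\mu$ and a positive initialization, SGD then converges to a classifier that is correct on all samples. If $\lambda\ne\frac12$, each $a_S$ has non-zero gradient at this $s$, and different batches involve different variables. Equality of all $a_S$ therefore defines a manifold of dimension $m-K+1$ nearby.

**Two batches are not enough in part (a).** Take the model $ax$, the square loss, and the single-sample batches $(x,y)=(1,2)$ and $(2,\frac52)$. At $a=1$, both gradients equal $-1$. The equation expressing agreement is linear in $a$ and non-degenerate, so a solution with $a>0>g$ persists for all nearby data. For the data-dependent choice $\lambda=-g/(2a)$, this solution is a fixed point of SGD.

**One logarithm silences SGD on an open set.** Return to the network of the first example, and compose it with an odd, increasing, Lipschitz, definable activation that equals $\log\frac{v}{1-v}$ for $v\in[0.6,0.9]$. Use the logistic loss with labels $\pm1$. Whenever $a\,y_i\rho(x_i)\in(0.6,0.9)$, the loss of sample $i$ is
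$$-\log a-\log\big(y_i\rho(x_i)\big).$$
All samples then have the same gradient $-1/a$. Put $a^*=(2\lambda)^{-1/2}$. On the open set of datasets with $a^*y_i\rho(x_i)\in(0.6,0.9)$ for all $i$, SGD with $\mu<1/(2\lambda)$ converges locally to $a^*$ for every batch size. Thus Thm. 2 fails for general definable networks. Moving the activation into the loss shows that it also fails for ReLU networks with general differentiable losses.

**What is not covered.** Lem. 2 does not extend to exponentials inside the network, since $\min_b(\tau e^b-b)=1+\log\tau$. Our theorems therefore do not treat softmax attention with one-hot cross-entropy.

One important instance of that case is elementary. Suppose there is a linear read-out and no batch normalization, all batches of a size $B<m$ are used, $k\ge3$, and at least two classes occur. Comparing batches that differ in one sample shows that the read-out gradients $(p_i-y_i)h_i^\top$ must all be equal, where $p_i$ is the softmax output. Each $p_i-y_i$ has one negative entry and at least two positive entries, so these vectors are not collinear across classes. Hence the common read-out gradient is zero. We leave the case of fixed batches open.

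## 5 CONCLUSIONS

On generic data, weight sharing does not allow SGD with weight decay to stop. The obstruction does not come from the low rank of individual gradients. It comes from the fact that a batch loss cannot depend on samples outside the batch. This is why the conclusion survives convolutions, normalization, fixed batches and adaptive optimizers, and why it holds at every width and depth.

The main remaining question is quantitative. It would be interesting to bound the constant in Prop. 2 in terms of depth, width and the number of patches, and so to determine how near to convergence a network can come.

## A PROOFS

**Proof of Lemma 1.** Equation 1 gives $d\alpha_S=-d\omega$ for every $S$. In case (b), $\omega=-d\langle W,\Lambda W\rangle$ is closed.

In case (a), take two scalar coordinates, belonging to samples $i$ and $j$ (possibly $i=j$), and a batch $S$ that misses both samples. Every term of $d\alpha_S$ contains the differential of a coordinate of $u_S$. Hence the coefficient of $d\omega$ on the chosen pair is zero, and again $d\omega=0$.

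So each $\alpha_S$ is closed. Write $\alpha_S=\sum_cf_c\,du^c$ in scalar coordinates. If $u^e$ is not a coordinate of $u_S$, then $f_e=0$, and $\partial_ef_c=\partial_cf_e=0$ for all $c$. The last claim holds because every sample is missed by some batch. □

**Proof of Lemma 2.** Let $\mathbb K$ be the field of fractions of the real-analytic functions on the interval, with derivation $f\mapsto f'$. Its field of constants is $\mathbb R$. Let $\delta:\mathbb K\to\Omega_{\mathbb K/\mathbb R}$ be the universal derivation into the Kähler differentials. We use two results of Ax (1971), in the form given by Rosenlicht (1976).

**(A1)** There is an additive map $\mathcal L$ on $\Omega_{\mathbb K/\mathbb R}$ with $\mathcal L(f\,\delta h)=f'\delta h+f\,\delta(h')$. In particular, $\mathcal L(\delta f/f)=\delta(f'/f)$.

**(A2)** Let $\gamma_l\in\mathbb R$ be linearly independent over $\mathbb Q$, and let $f_l\in\mathbb K^\times$ and $h\in\mathbb K$. If $\sum_l\gamma_l\,\delta f_l/f_l+\delta h=0$, then every $f_l$ is algebraic over $\mathbb R$, and hence constant.

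*Step 1: stationarity gives an algebraic identity.* By (F3), $z'=J^\xi\xi'+J^\tau$, so $z$ is analytic. So is $q=\nabla\Psi(z)$. Differentiating $\Psi(z(\tau))$ gives $\tau\langle q,J^\tau\rangle=\kappa$. The arc $(\tau,\xi,J,z,q)$ therefore lies in the semialgebraic set
$$\mathcal Z=\big\{(\tau,\xi,J,z,q):\ \tau>0,\ J\in\mathcal J(\xi,\tau),\ z=F(\xi,\tau),\ (J^\xi)^\top q=0,\ \tau\langle q,J^\tau\rangle=\kappa\big\},$$
in which $q$ is an independent variable. By (F3), the form $\chi=\langle q,dz\rangle-\kappa\,d\tau/\tau$ vanishes on every smooth manifold contained in $\mathcal Z$.

Let $Y$ be the real Zariski closure of the arc. Since the arc is analytic, $Y$ is irreducible and its function field $\mathbb R(Y)$ embeds in $\mathbb K$. The set $\mathcal Z\cap Y$ is semialgebraic and Zariski dense in $Y$, so it has dimension $\dim Y$ (Bochnak et al., 1998, Sec. 2.8). It therefore contains a non-empty open subset $O$ of the manifold of nonsingular points of $Y$, and $O$ is Zariski dense in $Y$.

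On $O$, appending $\chi$ to the Jacobian matrix of generators of the ideal of $Y$ does not increase its rank. The relevant minors thus vanish on $Y$. This means that $\chi=0$ in $\Omega_{\mathbb R(Y)/\mathbb R}$. Consequently,
$$\sum_jq_j\,\delta z_j=\kappa\,\delta\tau/\tau\qquad\text{in }\Omega_{\mathbb K/\mathbb R}.$$

Modulo constants, the functions $z_j$ generate a free abelian group. Choose analytic representatives $w_1,\dots,w_n$ of a basis. Then $z=z^0+Nw$ for a constant vector $z^0$ and an integer matrix $N$, and no non-trivial integer combination of the $w_b$ is constant. With $\pi=N^\top q$, the identity becomes
$$\sum_b\pi_b\,\delta w_b=\kappa\,\delta\tau/\tau,\qquad\text{and also}\qquad\sum_b\pi_bw_b'=\kappa/\tau.\tag{5}$$

*Step 2: independence.* Put $E_b=e^{w_b}$ and $\eta_b=\delta E_b/E_b-\delta w_b$. By (A1), $\mathcal L\eta_b=0$. We claim that the $\eta_b$ are linearly independent over $\mathbb K$.

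Otherwise, take a shortest relation $\sum_bc_b\eta_b=0$ in which one coefficient is 1. Applying $\mathcal L$ gives the shorter relation $\sum_bc_b'\eta_b=0$, so all $c_b$ are real constants. Write $c_b=\sum_l\gamma_ln_{lb}$, with the $\gamma_l$ linearly independent over $\mathbb Q$ and integers $n_{lb}$ that are not all zero. For $f_l=\exp(\sum_bn_{lb}w_b)$, the relation reads
$$\sum_l\gamma_l\,\delta f_l/f_l-\delta\Big(\sum_bc_bw_b\Big)=0.$$
By (A2), every $\sum_bn_{lb}w_b$ is constant. This contradicts the choice of the $w_b$.

*Step 3: the coefficients $\pi_b$ are constant.* The vector $\pi$ is the gradient of $w\mapsto\Psi(z^0+Nw)$. By admissibility, it is a rational function of $E$. If $H$ denotes the symmetric Hessian of this function along the arc, then
$$\delta\pi_c=\sum_bH_{cb}\,\delta E_b/E_b,\qquad\pi_b'=\sum_cH_{bc}w_c'.$$
Put $\vartheta=\sum_b\pi_b\,\delta E_b/E_b$. Using (A1), the symmetry of $H$ and equation 5, we obtain
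$$\mathcal L\vartheta=\sum_b\pi_b'\frac{\delta E_b}{E_b}+\sum_b\pi_b\,\delta w_b'=\sum_cw_c'\,\delta\pi_c+\sum_c\pi_c\,\delta w_c'=\delta(\kappa/\tau)=\mathcal L(\kappa\,\delta\tau/\tau).$$
Equation 5 also gives $\sum_b\pi_b\eta_b=\vartheta-\kappa\,\delta\tau/\tau$. Applying $\mathcal L$ yields $\sum_b\pi_b'\eta_b=0$. By Step 2, all $\pi_b$ are constant.

Equation 5 now reads $\kappa\,\delta\tau/\tau-\delta(\sum_b\pi_bw_b)=0$. If $\kappa\ne0$, then (A2) implies that $\tau$ is constant, which is false. □

**Proof of Proposition 1.** Suppose that $W_t\to W_*$. The gradients $g_t\in G_{S_t}(W_t)$ are then bounded, and so are all moment estimates. The bias corrections of Adam tend to 1 and do not affect the limits below.

(i) The steps tend to zero, and Adam's denominators are bounded. Hence the momentum buffer tends to zero, and so does its input $g_t+2\Lambda W_t$. Each batch occurs infinitely often and $G_S$ has closed graph, so $-2\Lambda W_*$ is a common gradient at $W_*$. Since $u\notin\mathcal E_\Lambda$, all decayed entries of $W_*^\circ$ vanish.

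(ii) Let $\bar g_t$ and $v_t$ be the first and second moment estimates, and put $b=2\Lambda W_*$. As the steps tend to zero, we have coordinate-wise
$$\bar g_t+b(\sqrt{v_t}+\epsilon)\to0.\tag{6}$$

We first show that $|b|\le1$ in each coordinate. Let $\sigma_T=\frac1T\sum_{t\le T}|g_t|$. The average of $|\bar g_t|$ over $t\le T$ is at most $\sigma_T+o(1)$. By Cauchy–Schwarz, $\sqrt{v_t}$ is at least the $\beta_2$-moving average of $|g_t|$, so its average is at least $\sigma_T-o(1)$. Equation 6 then gives $|b|(\sigma_T+\epsilon)\le\sigma_T+o(1)$, which proves the claim.

Let $g_t^S$ be the gradient that would be computed at time $t$ if $S$ were drawn. Each batch has a fixed positive conditional probability. By Lévy's conditional Borel–Cantelli lemma, almost surely on the event of convergence, the steps that would be taken with each $S$ also tend to zero. In each coordinate, this says that $\varphi_t(g_t^S)\to0$ for every $S$, where
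$$\varphi_t(\gamma)=\beta_1\bar g_{t-1}+(1-\beta_1)\gamma+b\Big(\sqrt{\beta_2v_{t-1}+(1-\beta_2)\gamma^2}+\epsilon\Big).$$
This function is increasing, with slope at least $1-\beta_1-\sqrt{1-\beta_2}>0$. Hence $g_t^S-g_t\to0$ for every $S$, and every limit point of $g_t$ is a common gradient at $W_*$.

Since $u\notin\mathcal E$, we get $\langle W_*^\circ,g_t^\circ\rangle\to0$, and therefore $\langle W_*^\circ,\bar g_t^\circ\rangle\to0$. On the other hand, equation 6 gives
$$\langle W_*^\circ,\bar g_t^\circ\rangle\le-2\epsilon\sum_{e}\Lambda_{ee}W_{*,e}^2+o(1),$$
where $e$ ranges over the entries of $W^\circ$. The sum must therefore vanish. □

**Proof of Proposition 2.** Let $W^1,\dots,W^d$ be the trainable layers, with $d\ge3$, and let $z$ be the network outputs on a batch $S$. Every operation in the network is positively homogeneous. Euler's identity holds for ReLU and max-pooling with any choice of subgradient, so each $g\in G_S(W)$ satisfies
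$$\langle W^l,g^l\rangle=\tfrac1{|S|}\sum_{i\in S}\langle\nabla\ell(z_i,y_i),z_i\rangle\qquad\text{for every }l.\tag{7}$$
Let $\nu(W)$ be the left-hand side of the claimed inequality. It is lower semicontinuous, because each $G_S$ is locally bounded and has closed graph.

If $\nu(W)=0$, then $W^1=0$ since $u\notin\mathcal E_\Lambda$. Equation 7 with $g=-2\lambda W$ shows that all layers have the same norm, so $W=0$. Thus $\nu(W)/\|W\|$ is bounded below by a positive constant on every compact set that avoids the origin.

Near the origin, $\|g\|=O(\|W\|^{d-1})$, so $\nu(W)\ge\lambda\|W\|$.

For large $W$, convexity and non-negativity give $\langle\nabla\ell(z,y),z\rangle\ge-\ell(0,y)$. By equation 7,
$$\langle W,g+2\lambda W\rangle\ge2\lambda\|W\|^2-d\max_i\ell(0,y_i),$$
and again $\nu(W)\ge\lambda\|W\|$. □

**Proof of Proposition 3.** For a batch $S$ and $\kappa\ne0$, let $\mathcal E_{S,\kappa}\subset(0,\infty)^S$ be the set of scalings for which some $W$ satisfies $g:=-2\Lambda W\in G_S(W)$ and $\langle A,g^\circ\rangle=\kappa$. These sets form a family definable in $\mathbb R_{\exp}$.

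We claim that $\mathcal E_{S,\kappa}$ meets each ray $\{\tau s_S:\tau>0\}$ in a finite set. Otherwise, the intersection contains an interval, and (F2) gives analytic selections on a subinterval. The computation in equation 3 shows that $L_S+\langle W,\Lambda W\rangle$ has derivative $\kappa/\tau$ along these stationary points. This contradicts Lem. 2. Hence $\dim\mathcal E_{S,\kappa}\le|S|-1$.

Let $S_1,\dots,S_K$ be disjoint batches. Then $\mathcal E_\Lambda$ is contained in the projection of
$$\{(\kappa,s):\ \kappa\ne0,\ \ s_{S_j}\in\mathcal E_{S_j,\kappa}\ \text{ for all }j\in[K]\}.$$
For each $\kappa$, the fiber of this definable set has dimension at most $m-K$. The set, and hence its projection, has dimension at most $m-K+1$. □
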